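# A short proof of the threshold effect for an inertial algorithm with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a function on a real Hilbert space which is bounded from below and has an $L$-Lipschitz gradient. Adly, Attouch and Le introduced an inertial algorithm for minimizing $f$ that combines viscous damping $\gamma>0$, Hessian-driven damping $\beta>0$ and dry friction. For step sizes $h>0$ with $hL\le 2\gamma/(\gamma\beta+1)$, they proved that the gradients and the increments are square summable, and that the algorithm eventually coincides with steepest descent. We give a simpler proof. After one linear substitution, the dissipation is a scalar product of two combinations with positive coefficients, and expanding it yields all the conclusions. The proof needs only $hL<2\min\{\gamma,1/\beta\}$. This condition is strictly weaker than the original one, and it is optimal for this class of functions when $\gamma\beta\ge1$. Under the same condition, we bound the total number of inertial steps and allow errors whose norms have upper limit below the friction threshold.

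**AMS subject classification** 37N40, 34A60, 65K05, 90C26.

**Key words and phrases:** inertial methods; dry friction; Hessian-driven damping; steepest descent; step size condition; errors.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathbb R$ be differentiable and bounded from below, with $L$-Lipschitz gradient. Convexity of $f$ is assumed only in Section 3. Attouch, Boţ and Csetnek [7] introduced inertial systems of the type

$$\ddot x+\gamma\dot x+\partial\phi\big(\dot x+\beta\nabla f(x)\big)+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0. \tag{1.1}$$

Discretizing (1.1) with step $h>0$, Adly, Attouch and Le [5] obtained the following algorithm. Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$

$$\text{(IPAHDD-C1)}\qquad\begin{cases}y_k=\frac1h(x_k-x_{k-1})+\beta\nabla f(x_{k-1}),\\[3pt] x_{k+1}=x_k-\beta h\nabla f(x_k)+h\operatorname{prox}_{\frac{h}{1+\gamma h}\phi}\Big(\frac{y_k+(\gamma\beta-1)h\nabla f(x_k)}{1+\gamma h}\Big).\end{cases}$$

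Here $\operatorname{prox}_{\lambda\phi}(z)$ is the minimizer of $\lambda\phi+\frac12\|\cdot-z\|^2$. We call step $k$ *inertial* if $y_{k+1}\ne0$. Any other step is a steepest descent step of size $\beta h$.

**Dry friction.** Given $r>0$, the potential $\phi$ has the dry friction property if

$$(\mathrm{DF})_r\qquad \phi:\mathcal H\to\mathbb R_+\text{ is convex and continuous},\quad\phi(0)=0,\quad\phi\ge r\|\cdot\|.$$

Friction of this kind, acting on the velocity alone, was studied by Adly, Attouch and Cabot [4], Baji and Cabot [9], and Adly and Attouch [2, 3]. It stops the motion near a critical point, but not necessarily at one. In (1.1) the friction acts on $\dot x+\beta\nabla f(x)$, so the motion that remains after it has taken effect is the gradient flow.

**Hessian-driven damping.** The term $\beta\nabla^2f(x)\dot x$ goes back to Álvarez, Attouch, Bolte and Redont [6]. Its discretization is a difference of gradients, so the resulting methods are of first order; see [8]. Adly [1] recently combined dry friction with an implicit version of this damping, which leads to a different algorithm.

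**Presentation of the results.** The main theorem of [5], Theorem 2.1 there, states the following. If $\phi$ satisfies $(\mathrm{DF})_r$ and the positive parameters satisfy

$$hL\le\frac{2\gamma}{\gamma\beta+1}, \tag{1.2}$$

then only finitely many steps are inertial, and $(\nabla f(x_k))$ and $(x_{k+1}-x_k)$ are square summable.

The shortest earlier proof known to us is the original one. It proceeds in three stages:

1. An energy inequality gives square summability of the gradients.
2. Dry friction gives $\sum\|y_k\|<+\infty$, from which square summability of $(y_k)$, and then of the increments, is deduced.
3. A thresholding lemma is applied to the argument of the proximal mapping.

Nguyen, Eberhard, Yu and Li [12, Lemma 3.3 and Theorem 3.6] prove a switching result for a more general method with line search. They use a three-term potential and assume that a sublevel set is bounded.

Our proof has a single stage. We write the algorithm in terms of

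$$v_k=\frac{x_{k+1}-x_k}{h},\qquad u_k=\nabla f(x_k)+\frac{hL}{2}v_k.$$

The descent lemma then says that $h\langle u_k,v_k\rangle$ is at least the increment of $f$. The step size condition says that the algorithm has positive coefficients in $u_k$ and $v_k$. One expansion shows that both sequences are square summable, and hence so is the friction force. That force has norm at least $r$ at every inertial step, which ends the proof. Neither the $\ell^1$ estimate nor the thresholding lemma is needed, and (1.2) can be replaced by $hL<2\min\{\gamma,1/\beta\}$.

Several ingredients are borrowed. Pairing the equation with $y_{k+1}$ and applying the descent lemma is the starting point of [5]. Our last step is a dimension-free form of the finite-dimensional compactness argument in [5, Remark 2.1]. The only property of friction that we use, (2.2) below, is called *dry-like friction* in [12]. Replacing $\nabla f(x_k)$ by $u_k$ is akin to the loop transformations of passivity theory [15], which Moalemi and Forbes [11] apply to momentum methods with sector-bounded gradients. No result from that theory is used here.

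**Contents.** Section 2 contains the proof, a bound on the number of inertial steps, and a discussion of the step size. Section 3 treats convex functions, and Section 4 treats errors. The proof of the main theorem is complete at the end of Section 2.1.

## 2 Convergence of (IPAHDD-C1)

We use two elementary facts (see [10]):

- If $p=\operatorname{prox}_{\lambda\phi}(z)$, then $(z-p)/\lambda\in\partial\phi(p)$.
- The descent lemma: $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$ for all $x,d\in\mathcal H$.

Set $v_k=(x_{k+1}-x_k)/h$. The proximal term in (IPAHDD-C1) equals $y_{k+1}$. By the first fact, there is a *friction force* $\xi_k\in\partial\phi(y_{k+1})$ with

$$h\xi_k=y_k+(\gamma\beta-1)h\nabla f(x_k)-(1+\gamma h)y_{k+1}.$$

Thus, for $k\ge1$,

$$y_{k+1}=v_k+\beta\nabla f(x_k),\qquad y_k-y_{k+1}=h\big(\gamma v_k+\nabla f(x_k)+\xi_k\big). \tag{2.1}$$

Under $(\mathrm{DF})_r$, the subgradient inequality gives

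$$\langle\xi_k,y_{k+1}\rangle\ge\phi(y_{k+1})-\phi(0)\ge r\|y_{k+1}\|. \tag{2.2}$$

### 2.1 The dissipation estimate

**Theorem 2.1** *Let $f:\mathcal H\to\mathbb R$ be differentiable and bounded from below, with $L$-Lipschitz gradient. Let $\phi$ satisfy $(\mathrm{DF})_r$ for some $r>0$, and let $h,\gamma,\beta>0$ satisfy*

$$hL<2\min\{\gamma,1/\beta\}. \tag{2.3}$$

*Then, for every sequence $(x_k)$ generated by* (IPAHDD-C1):

(i) *$\frac1h(x_{k+1}-x_k)+\beta\nabla f(x_k)=0$ for all sufficiently large $k$;*

(ii) *$\sum_{k\ge1}\|\nabla f(x_k)\|^2<+\infty$ and $\sum_{k\ge1}\|x_{k+1}-x_k\|^2<+\infty$.*

Since $\frac{\gamma}{\gamma\beta+1}$ is strictly smaller than both $\gamma$ and $1/\beta$, condition (1.2) implies (2.3). So this statement contains [5, Theorem 2.1], including the case of equality in (1.2).

**Proof.** Set $c=hL/2$ and $u_k=\nabla f(x_k)+cv_k$. By (2.3), the numbers $a=1-\beta c$ and $b=\gamma-c$ are positive. The descent lemma and (2.1) become

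$$f(x_{k+1})-f(x_k)\le h\langle u_k,v_k\rangle,\qquad y_{k+1}=av_k+\beta u_k,\qquad y_k-y_{k+1}=h(bv_k+u_k+\xi_k). \tag{2.4}$$

Since $\langle\xi_k,y_{k+1}\rangle\ge0$, we obtain

$$\begin{aligned}\tfrac12\|y_k\|^2-\tfrac12\|y_{k+1}\|^2&\ge\langle y_{k+1},\,y_k-y_{k+1}\rangle\\&\ge h\langle av_k+\beta u_k,\ bv_k+u_k\rangle\\&\ge hab\|v_k\|^2+h\beta\|u_k\|^2+(a+\beta b)\big(f(x_{k+1})-f(x_k)\big).\end{aligned} \tag{2.5}$$

Sum over $k$. The terms in $y$ and $f$ telescope, and $f$ is bounded from below, so $(u_k)$ and $(v_k)$ are square summable. By linearity, so are $\nabla f(x_k)=u_k-cv_k$ and, in view of (2.4), $(y_k)$ and $(\xi_k)$. This proves (ii).

In particular, $\|\xi_k\|<r$ for all large $k$. For these $k$, (2.2) and the Cauchy–Schwarz inequality force $y_{k+1}=0$, which is (i). ∎

**Remark 2.1** The proof uses the algorithm only through (2.1) and (2.2). For (ii), the sign condition $\langle\xi_k,y_{k+1}\rangle\ge0$ suffices, so (ii) also holds when $\phi=0$.

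**Remark 2.2** The energy implicit in (2.5) is $\frac12\|y_k\|^2+(1+\gamma\beta-\beta hL)f(x_k)$. In [5] the weight of $f$ is $1+\gamma\beta$. With that weight, the coefficient of $\|x_{k+1}-x_k\|^2$ in the estimate vanishes when (1.2) is an equality, and the increments are recovered afterwards from the friction term. In (2.5) the two squares control the gradient and the increment together.

### 2.2 Counting the inertial steps

With $a$ and $b$ as above, put

$$D=\tfrac12\|y_1\|^2+(a+\beta b)\big(f(x_1)-\inf\nolimits_{\mathcal H} f\big).$$

**Proposition 2.1** *Under the assumptions of Theorem 2.1,*

$$\#\{k\ge1:\ y_{k+1}\ne0\}\le\Big(2+\frac{hb}{a}+\frac h\beta\Big)\frac{D}{h^2r^2}.$$

**Proof.** The first inequality in (2.5) discards exactly $\frac12\|y_k-y_{k+1}\|^2$. Keeping this term gives $\sum_{k\ge1}\delta_k\le D$, where

$$\delta_k=\tfrac12\|y_k-y_{k+1}\|^2+hab\|v_k\|^2+h\beta\|u_k\|^2.$$

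At an inertial step, $\|\xi_k\|\ge r$ by (2.2). Hence (2.4) and the Cauchy–Schwarz inequality give

$$h^2r^2\le\big(\|y_k-y_{k+1}\|+hb\|v_k\|+h\|u_k\|\big)^2\le\Big(2+\frac{hb}a+\frac h\beta\Big)\delta_k.$$

Now sum over the inertial steps. ∎

With the other data fixed, this bound is of order $r^{-2}$ as $r\to0$. For comparison, [5, Section 2.2] finds one non-inertial step in $[k,2k]$ once $k$ exceeds a quantity of order $r^{-4}$. Neither estimate bounds the index of the last inertial step.

### 2.3 The step size condition

The upper limit on $hL$ in (2.3) exceeds that in (1.2) by the factor $1+\min\{\gamma\beta,1/(\gamma\beta)\}$, which equals $2$ when $\gamma\beta=1$.

Both parts of (2.3) are familiar. The inequality $\beta hL<2$ is the usual condition for steepest descent with step $\beta h$. The inequality $hL<2\gamma$ is the nonconvex heavy ball condition $\alpha L<2(1-\mu)$ of [13, 16], for momentum $\mu=1/(1+\gamma h)$ and step $\alpha=h^2\mu$. The first of these cannot be relaxed.

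**Proposition 2.2** *Let $h,\gamma,\beta,r>0$ and $\beta hL\ge2$. There are a convex function $f\ge0$ on $\mathbb R$ with $L$-Lipschitz derivative, and initial points, for which conclusion* (ii) *fails with $\phi=r|\cdot|$. In particular, (2.3) is optimal when $\gamma\beta\ge1$.*

**Proof.** Take $f(x)=x^2/(\beta h)$, so that $f''=2/(\beta h)\le L$. Choose $\varepsilon>0$ with $2|\gamma\beta-1|\varepsilon\le\beta hr$, and let $x_0=\varepsilon$, $x_1=-\varepsilon$.

Suppose that $x_k=-x_{k-1}=\pm\varepsilon$. Then $y_k=(x_k+x_{k-1})/h=0$, so the argument of the proximal mapping has absolute value at most $hr/(1+\gamma h)$. Its image is therefore $0$, and $x_{k+1}=x_k-\beta hf'(x_k)=-x_k$. By induction, $x_k=(-1)^k\varepsilon$ for all $k$, and both series in (ii) diverge. ∎

## 3 The convex case

The standard argument for gradient descent now gives [5, Theorem 3.1] in the larger parameter range. We use Opial's lemma [14] in the following form. Let $S\subset\mathcal H$ be nonempty. If $\|x_k-p\|$ converges for every $p\in S$, and every weak sequential cluster point of $(x_k)$ lies in $S$, then $(x_k)$ converges weakly to a point of $S$.

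**Theorem 3.1** *In addition to the assumptions of Theorem 2.1, suppose that $f$ is convex and $S=\operatorname{argmin}f\ne\emptyset$. Then $(x_k)$ converges weakly to a point of $S$.*

**Proof.** Let $p\in S$. By convexity,

$$0\le f(x_k)-f(p)\le\langle\nabla f(x_k),x_k-p\rangle. \tag{3.1}$$

By (i) and (3.1), for all large $k$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+\beta^2h^2\|\nabla f(x_k)\|^2.$$

The last term is summable by (ii), so $\|x_k-p\|$ converges. Since $(x_k)$ is then bounded and $\nabla f(x_k)\to0$, (3.1) gives $f(x_k)\to\min f$. By weak lower semicontinuity of $f$, every weak sequential cluster point lies in $S$, and Opial's lemma applies. ∎

## 4 Errors and perturbations

The algorithm (IPAHDD-C1-pert) of [5] adds $\frac{h}{1+\gamma h}e_k$ to the argument of the proximal mapping. It is analyzed in [5, Theorem 5.1] under (1.2) and $e_k\to0$. Errors that merely stay below the friction threshold are allowed in [12], and the same observation applies here.

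**Theorem 4.1** *Let $f,\phi,h,\gamma,\beta$ satisfy the assumptions of Theorem 2.1, and suppose that $\limsup_k\|e_k\|<r$. Then* (i) *and* (ii) *hold for every sequence generated by* (IPAHDD-C1-pert).

**Proof.** The relations (2.1) hold with $\xi_k-e_k$ in place of $\xi_k$, where $\xi_k\in\partial\phi(y_{k+1})$. Choose $r'>0$ and $k_0$ such that $\|e_k\|\le r-r'$ for $k\ge k_0$. For these $k$,

$$\langle\xi_k-e_k,y_{k+1}\rangle\ge r'\|y_{k+1}\|.$$

This is (2.2) with $r'$ in place of $r$, so the proof of Theorem 2.1 applies from the index $k_0$ on. ∎

**Remark 4.1** The strict inequality is needed. On $\mathbb R$, take $f=0$, $\phi=r|\cdot|$, $e_k=r$ and $x_1>x_0$. Then $y_{k+1}=y_k/(1+\gamma h)>0$ for every $k$, so (i) fails.

## 5 Concluding remarks

The proof separates the roles of the assumptions. The step size condition makes two coefficients positive, and the lower bound on $f$ controls the telescoping sum. The threshold $r$ enters only at the end, where it turns a small friction force into the equality $y_{k+1}=0$. We do not determine the optimal step size range when $\gamma\beta<1$, and we do not treat the Nesterov-type variants of [5, Section 6].
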